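\documentclass{article}

\usepackage{amssymb,amsmath}
\usepackage{hyperref}
\usepackage[a4paper, total={6in, 10in}]{geometry}

\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\first}{\mathsf{start}}
\newcommand{\last}{\mathsf{stop}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\EE}{\mathbb{E}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}

\newenvironment{proof}[1][Proof]
  {\begin{trivlist}\item[\hskip\labelsep{\bf #1.}]}
  {\hspace*{\fill}$\square$\end{trivlist}}

\title{On Near-Optimal Time Coverage of Graphs of Bounded Treewidth with Any Number of Robots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A team of $k$ identical robots, placed at given vertices of an undirected graph with edge lengths, has to visit a set of target vertices as early as possible. Aldana-Galv\'an et al.\ proved that this problem is NP-hard on trees and asked for efficient methods with good performance. We give a deterministic polynomial-time approximation scheme for every class of graphs of bounded treewidth. The number of robots and their starting positions are part of the input, and the robots may or may not be required to return. The scheme of Becker and Paul, which is the closest earlier result, needs the graph to be a tree and the number of depots to be fixed. Our main tool is a rounding by random delays, which lets a dynamic program describe the partial walks of the whole team with logarithmically many bits while the error stays small for every robot. We also prove two limitations for robots that need not return. On trees with unit edges the problem is W[1]-hard with the cover time as parameter, so it has no efficient approximation scheme unless $\mathrm{FPT}=\mathrm{W}[1]$. On planar graphs with edge lengths, any ratio below $7/5$ is NP-hard to achieve. Hence, if $\mathrm{P}\neq\mathrm{NP}$, this version of the problem has an approximation scheme on a minor-closed class exactly when the class has bounded treewidth.
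\end{abstract}
\medskip

\noindent\textbf{Keywords}: Multi-Robot Coverage; Min-Max Vehicle Routing; Approximation Schemes; Treewidth; Dynamic Programming.

\section{Introduction}

When several robots search or inspect a terrain, the task lasts until the last of them has finished. A good plan must therefore keep every walk short. This makes the cover time much harder to optimize than the total distance, where one robot's loss can be offset by another's gain. Aldana-Galv\'an et al.~\cite{aldana} made the contrast precise on trees. They minimize the total distance in polynomial time for one or two starting vertices, and they show that minimizing the time is NP-hard already for one. They close by asking for efficient heuristics with good performance for their hard problems.

In that work the tree stands for a terrain divided into cells, for instance a triangulated polygon. Obstacles create cycles in the adjacency graph of the cells, and a spanning tree can then be a poor substitute, since two adjacent cells may be far apart in it. In many cases, however, the graph still has small treewidth. The dual graph of a polygon with $g$ holes, triangulated by diagonals, has treewidth at most $g+1$. Series-parallel road networks and grids of bounded width are other examples. We show that on all such graphs the optimal cover time can be approached within any fixed accuracy in polynomial time, however many robots there are and wherever they start.

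We now fix the model. Let $G=(V,E)$ be a connected undirected graph with positive integer edge lengths, and let $d(u,v)$ denote distance in $G$. We are given a set $R\subseteq V$ of \emph{targets} and a list $s_1,\dots,s_k$ of starting vertices, not necessarily distinct. The robots move at unit speed and do not obstruct each other. There is no rendezvous requirement, so waiting is useless. A \emph{strategy} is a tuple $(W_1,\dots,W_k)$ of walks, where $W_i$ starts at $s_i$. It is a \emph{covering strategy} if every target lies on one of the walks. Its \emph{time} is $\max_i l(W_i)$, where $l(W)$ is the length of $W$. We study two problems.

\begin{itemize}
\item \textbf{Minimum Time Covering Problem (MTCP)} Given $G$, $R$ and $s_1,\dots,s_k$, find a covering strategy whose time is as small as possible.
\item \textbf{MTCP with Return} The same problem, when each $W_i$ must also end at $s_i$.
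\end{itemize}

The optimal time is denoted by $\OPT$. The MTCP of~\cite{aldana} is the case of a tree with unit lengths and $R=V$. A \emph{polynomial-time approximation scheme} (PTAS) finds, for each fixed $\varepsilon>0$, a covering strategy of time at most $(1+\varepsilon)\OPT$ in polynomial time. It is \emph{efficient} if the degree of the polynomial does not depend on $\varepsilon$.

Our main result is a deterministic PTAS for both problems on graphs of any fixed treewidth. For the MTCP we also show, under the usual complexity assumptions, that the scheme cannot be made efficient, even on trees, and that it cannot be extended to any minor-closed class of unbounded treewidth. Table~\ref{tab:results} lists the results.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|}
\hline
Graphs & Result for the MTCP & Reference\\
\hline
Fixed treewidth, any lengths & PTAS (also with return) & Theorems~\ref{thm:main}, \ref{thm:return}\\
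Trees, unit lengths & No efficient PTAS unless $\mathrm{FPT}=\mathrm{W}[1]$ & Theorem~\ref{thm:w1}\\
Planar, lengths at most $7$ & No ratio below $7/5$ unless $\mathrm{P}=\mathrm{NP}$ & Theorem~\ref{thm:planar}\\
\hline
\end{tabular}
\caption{Results. The number of robots and their starting vertices are part of the input.}
\label{tab:results}
\end{table}

The obstacle to a PTAS is that many robots may cross one small separator. A dynamic program on a decomposition of logarithmic depth can round the lengths of their partial walks and count the walks of each rounded length. Errors add up along the depth, so this approach uses at least logarithmically many lengths, and storing a count for each gives quasi-polynomially many states. The counts cannot simply be approximated, because there are no spare robots and one overloaded robot spoils the solution.

We overcome this in two steps. First, we reshape the walks so that the work charged to a short stretch of a walk is proportional to the distance between its ends. Logarithmically many rounded lengths then suffice. Second, we round each length up by a \emph{random} number of steps, in such a way that the counts become powers of two whose exponents drop by at most one from each length to the next. There are only polynomially many such sequences of counts, and with positive probability no robot accumulates a large error. The randomness appears only in the analysis.

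Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:ptas} presents the approximation scheme. The lower bounds for trees and for planar graphs are proved in Sections~\ref{sec:trees} and~\ref{sec:planar}, and Section~\ref{sec:conclusions} states some open problems.

\section{Related work}\label{sec:related}

On a star with all robots at the center, the MTCP with Return is makespan scheduling on identical machines, for which Hochbaum and Shmoys~\cite{hochbaum} gave a PTAS. On a tree, it is the problem of covering the targets by subtrees with prescribed roots so that the heaviest subtree is as light as possible. Even et al.~\cite{even} approximate such rooted tree covers of general graphs within $4+\varepsilon$, and Nagamochi and Okada~\cite{nagamochi} obtain $2+\varepsilon$ on a tree with a common root. For a tree with a common root, Xu, Xu and Xu~\cite{xuxuxu} give an approximation scheme when $k$ is fixed.

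The result closest to ours is due to Becker and Paul~\cite{becker}. They give a PTAS for closed tours on a tree with any number of vehicles, for one depot or a fixed number of depots. They cluster the tree so that each tour has to be rounded only a constant number of times, and then count the tours of each rounded length. We also count rounded lengths, and, like them, we reassign small jobs at a small additive cost. Our walks, however, are rounded at every level of a decomposition. We know of no published PTAS for unbounded $k$ either on trees with arbitrary starting positions or on graphs of treewidth two with a single starting vertex. For the related problem of capacitated routing, whose objective is the total length, Jayaprakash and Salavatipour~\cite{jayaprakash} give a quasi-polynomial scheme on graphs of bounded treewidth.

On the side of exact algorithms, Chen and Marx~\cite{chen} show that covering a tree by closed tours from a common root is fixed-parameter tractable in the cover time. Theorem~\ref{thm:w1} shows that the MTCP with arbitrary starting positions behaves differently. Hardness results for tree covers in general metrics appear in~\cite{xuwen,kaul}; the short reduction of Section~\ref{sec:planar} is in the same spirit.

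Several ingredients of our scheme are known. Splitting a walk into a path and closed excursions follows the path and forest decomposition of~\cite{aldana}. Rounding the values of a dynamic program over a decomposition of logarithmic depth is a technique developed by Lampis~\cite{lampis}. Lemma~\ref{lem:ilp} is a special case of a result of Jansen and Rohwedder~\cite{rohwedder}. We also use the following four theorems.

\begin{itemize}
\item[(T1)] \emph{Sparse covers} \cite[Theorem~3]{filtser}. For each $w$ there is a constant $\sigma$ with the following property. Given a graph of treewidth at most $w$ and $r>0$, one can compute in polynomial time a family $\mathcal U$ of vertex sets such that each ball of radius $2r$ is contained in one of the sets, any two vertices of a set are at distance at most $12r$, and each vertex is in at most $\sigma$ sets.
\item[(T2)] \emph{Shallow decompositions} \cite{bodlaender}. For fixed $w$, a graph of treewidth at most $w$ has a rooted binary tree decomposition of width at most $3w+2$ and depth $O(\log |V|)$, computable in polynomial time.
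\item[(T3)] \emph{Rounding of assignments} \cite{lenstra}. Suppose that jobs of size at most $\tau$ are assigned fractionally to machines. In polynomial time each job can be assigned to one machine that held a positive fraction of it, so that no load grows by more than $\tau$.
\item[(T4)] \emph{The Beck--Fiala theorem} \cite{beck}. Any finite family of vectors of $\ell_1$-norm at most $c$ can be given signs so that the signed sum has $\ell_\infty$-norm at most $2c$.
\end{itemize}

\section{The MTCP on Graphs of Bounded Treewidth}\label{sec:ptas}

Until Section~\ref{sec:lengths}, the graph $G$ has at least one edge, all its edges have length one, and its treewidth is at most $w$, where $w\ge 2$. We are given integers $q\geq 10$ and $r\geq 1$, and we put
\[h:=12q^2,\qquad t:=hr,\qquad N:=|V|+|E|+k+t.\]
Assuming that a covering strategy of time at most $t$ exists, we want to find one of time at most $(1+12/q)t$. Let $\mathcal U$ be the family given by (T1) for $r$. Constants in $O(\cdot)$ may depend on $w$ but not on $q$, and $\NN$ includes $0$.

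We begin with two lemmas that replace strategies by a more flexible object. In it, a robot does not perform its excursions. It only sets time aside for them.

A \emph{route} is a walk $(v_0,\dots,v_m)$ together with a \emph{payment} in $\NN$ for each of its $m+1$ visits to vertices. Its \emph{cost} is $m$ plus the sum of its payments. A \emph{plan} consists of a route starting at $s_i$ for each robot $i$ and, for each $U\in\mathcal U$, a function $p_U\colon U\to\NN$ and a multigraph $F_U$ on the vertex set $U$ that has at most two copies of each edge of $G[U]$. We require that
\begin{itemize}
\item[(P1)] all degrees in each $F_U$ are even;
\item[(P2)] each target lies on a route or on an edge of some $F_U$;
\item[(P3)] for each vertex $v$, the sum $\sum_{U\ni v}p_U(v)$ is at most the total paid at $v$ by all routes; and
\item[(P4)] each component $K$ of each $F_U$ satisfies $\sum_{v\in V(K)}p_U(v)\geq |E(K)|$.
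\end{itemize}
The cost of a plan is the largest cost of its routes.

\begin{lemma}\label{lem:struct}
If there is a covering strategy of time at most $t$, then there is a plan of cost at most $(1+5/q)t$ whose routes have the same ends as the walks of the strategy and satisfy the following.
\begin{itemize}
\item[(a)] Each route has at most $t$ edges and is a concatenation of $h$ paths, possibly trivial, called its \emph{phases}. The visits at which phases begin or end are called \emph{marked}.
\item[(b)] A subpath of a phase with ends $u$ and $v$ has at most $q\,d(u,v)$ edges.
\item[(c)] The payment at an unmarked visit is at most $q+2$.
\end{itemize}
\end{lemma}

\begin{proof}
Start with edgeless multigraphs $F_U$ and with $p_U=0$. Cut each walk into $h$ consecutive walks of length at most $r$. We turn each of these walks $P$ into a phase.

\emph{Shortcutting.} Initially $P':=P$ and $H$ is the empty multigraph. Suppose that $P'$ has a subwalk $Q$ from $u$ to $v$ with $l(Q)>q\,d(u,v)$. Replace $Q$ in $P'$ by a shortest path $Q'$ from $u$ to $v$, and add the edges of both $Q$ and $Q'$ to $H$, with multiplicities. These edges form a closed walk, so all degrees in $H$ remain even. The union $P'\cup H$ remains connected and contains $V(P)$. Moreover,
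\[l(Q)+l(Q')\leq \frac{q+1}{q-1}\bigl(l(Q)-l(Q')\bigr).\]
Each step shortens $P'$, so the process stops. At that point $P'=(x_0,\dots,x_m)$ satisfies (b). In particular, it repeats no vertex. The number $A$ of edges of $H$ satisfies
\[A\leq \frac{q+1}{q-1}\bigl(l(P)-m\bigr).\]

\emph{Spreading the payments.} Each component of $H$ contains a vertex of $P'$; assign it to one such vertex. Let $a_j$ be the number of edges in the components assigned to $x_j$. The robot pays for these edges in installments $y_j$ and carries a debt $g_j$. Put $g_{-1}:=0$ and
\[y_j:=\min\{q,\;g_{j-1}+a_j\}\ \ (j<m),\qquad y_m:=g_{m-1}+a_m,\qquad g_j:=g_{j-1}+a_j-y_j.\]
If $g_j=0$, the payment at $x_j$ is $y_j$. If $g_j>0$, the payment is $y_j+2$, and we add two copies of the edge $x_jx_{j+1}$ to $H$. Let $H'$ be the resulting multigraph. Its degrees are even.

We have $\sum_j y_j=A$, and $g_j>0$ implies $y_j=q$. The payments therefore add up to $|E(H')|\leq(1+2/q)A$. Since $q\geq 10$, the cost of the phase is
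\[m+|E(H')|\leq m+\frac{(q+2)(q+1)}{q(q-1)}\bigl(l(P)-m\bigr)\leq\Bigl(1+\frac5q\Bigr)l(P)\leq 2r.\]
Hence the connected multigraph $P'\cup H'$ lies in the ball of radius $2r$ about $x_0$. Choose $U\in\mathcal U$ containing this ball. Add $H'$ to $F_U$, and add the payment at each $x_j$ to $p_U(x_j)$.

\emph{Verification.} Split the indices $0,\dots,m$ into blocks by cutting after each $j$ with $g_j=0$. In a block, the sums of the $a_j$ and of the $y_j$ agree. Consider the vertices $x_j$ of a block, the doubled edges between them, and the components assigned to them. They form a connected multigraph, whose number of edges equals the payments made in the block. Each such multigraph lies in one component of the final $F_U$. Summing over all blocks of all phases gives (P4).

Concatenate the phases of each robot, adding the payments where two phases meet. Properties (P1)--(P3) and (a)--(c), and the bound on the cost, hold by construction. Finally, while some $F_U$ has three or more copies of an edge, delete two of them. This preserves (P1)--(P4).
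\end{proof}

Conversely, every plan can be carried out with a small loss.

\begin{lemma}\label{lem:conv}
From a plan of cost $\gamma$ we can compute in polynomial time a covering strategy of time at most $(1+2/q)(\gamma+2t/q)$, whose walks have the same ends as the routes.
\end{lemma}

\begin{proof}
Let $\lambda:=t/q=12qr$. Let $K$ be a component of some $F_U$ with at least one edge. By (P1) it has an Euler tour. If $|E(K)|<\lambda$, regard the tour as one job. Otherwise cut it into jobs whose lengths are in $[\lambda,2\lambda)$. A robot whose route meets $K$ can traverse any job of $K$ in a closed detour. In the first case the detour is the tour itself. In the second, going to the job and coming back adds at most $24r=2\lambda/q$. In both cases the detour is at most $1+2/q$ times as long as the job.

By (P3), the amounts $p_U(v)$ can be divided among the robots so that no robot is charged more at $v$ than it pays there. Let $\pi_i(K)$ be the share of robot $i$ in $\pi(K):=\sum_{v\in V(K)}p_U(v)$. Give robot $i$ the fraction $\pi_i(K)/\pi(K)$ of each job of $K$. This fraction is positive only if its route meets $K$. By (P4), the load of each robot is at most the sum of its payments. By (T3), we can assign whole jobs while increasing each load by at most $2\lambda$. Inserting the detours into the routes gives the stated time, and (P2) shows that all targets are visited.
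\end{proof}

\subsection{Fragments of Routes}

Call the vertices and edges of $G$ its \emph{elements}. The elements \emph{at} a vertex $v$ are $v$ itself and the edges incident to it. For a set $X$ of elements, the \emph{boundary} $\partial X$ is the set of vertices $v$ such that some, but not all, elements at $v$ are in $X$.

We use a rooted binary tree whose leaves are the elements, and we identify each of its \emph{nodes} with the set of elements below it. To build it, take the decomposition of (T2) and assign each element to one bag containing it. Going upward, merge at each bag, two at a time, the nonempty sets obtained at its children and its own $O(1)$ elements. If a vertex $v$ is not in this bag, then the elements at $v$ are either all below one child or all outside the subtree of the bag. So the boundary of each merged set is contained in the bag. The resulting tree has $D=O(\log N)$ levels, and each node $X$ satisfies
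\[|\partial X|\leq\beta:=3w+3.\]
The root has empty boundary, while $\partial\{v\}=\{v\}$ and $\partial\{uv\}=\{u,v\}$.

Fix a plan as in Lemma~\ref{lem:struct}. Regard a route as an alternating sequence of \emph{actions}: visits to vertices and traversals of edges. Each action belongs to one element. A visit costs its payment, and a traversal costs one. A \emph{fragment} at a node $X$ is a maximal run of consecutive actions of one route whose elements are in $X$. Fragments at different nodes are regarded as different, even if they consist of the same actions.

A fragment at a leaf is a single action, and a fragment at the root is a whole route. If $X$ has children $Y$ and $Z$, a fragment at $X$ is a concatenation of fragments at $Y$ and $Z$, which we call its \emph{children}. Each change between $Y$ and $Z$ occurs just before or just after a visit to $\partial Y$. By (a), a route visits each vertex at most $h$ times. So the number of children is at most
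\[c:=2h\beta+1.\]

The \emph{type} of a fragment at $X$ is a triple $(a,b,\mu)$. If the fragment contains the first action of its route, then $a$ is the symbol $\first$. Otherwise $a$ is the vertex where the fragment begins, which lies in $\partial X$. Likewise, $b$ is the symbol $\last$ if the fragment contains the last action, and otherwise the vertex where it ends. Finally, $\mu$ is \emph{heavy} if the fragment contains a marked visit, and \emph{light} if it does not. In a light type, both $a$ and $b$ are vertices. There are at most $2(\beta+1)^2$ possible types at $X$. The \emph{scale} of a type, and of a fragment $f$ of that type, is
\[s(f):=\begin{cases}t&\text{if the type is heavy,}\\ d(a,b)+1&\text{if the type is light.}\end{cases}\]

The next lemma is the reason for properties (b) and (c).

\begin{lemma}\label{lem:scale}
Let $\Gamma:=h+7$ and let $f$ be a fragment. Then $\cost(f)\leq\Gamma s(f)$. Moreover, any fragments that are contained in $f$ and pairwise share no action have total scale at most $\Gamma s(f)$.
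\end{lemma}

\begin{proof}
The scale of a light fragment is at most twice its number of actions.

Suppose that $f$ is light, with ends $a$ and $b$. Then it lies within one phase. By (b) it has at most $2q\,d(a,b)+1\leq 2q\,s(f)$ actions, and by (c) each costs at most $q+2$. So $\cost(f)\leq 4q^2s(f)$. All fragments contained in $f$ are light, so disjoint ones have total scale at most $4q\,s(f)$.

Suppose that $f$ is heavy. Its route costs at most $2t$, has at most $h+1$ marked visits, and has at most $2t+1$ actions. The total scale of disjoint fragments is thus at most $(h+1)t+2(2t+1)\leq\Gamma t$.
\end{proof}

\subsection{Rounding by Random Delays}

Call a finite or infinite sequence $n_0,n_1,\dots$ \emph{smooth} if its terms belong to $\{0,1,2,4,8,\dots\}$ and consecutive terms satisfy $n_{j+1}\geq\lfloor n_j/2\rfloor$. The next two lemmas say that smooth sequences are few, and that every histogram can be made smooth by moving its items slightly upward.

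\begin{lemma}\label{lem:count}
For $m\geq1$, there are at most $4^{J+1}m$ smooth sequences $(n_0,\dots,n_J)$ with terms at most $m$.
\end{lemma}

\begin{proof}
Let $e_j:=0$ if $n_j=0$, and $e_j:=1+\log_2n_j$ otherwise. Then $e_{j+1}\geq e_j-1$. Hence the numbers $e_j+j$ form a nondecreasing sequence of $J+1$ integers between $0$ and $J+1+\lfloor\log_2m\rfloor$. There are $\binom{2J+2+\lfloor\log_2m\rfloor}{J+1}\leq 4^{J+1}m$ such sequences.
\end{proof}

\begin{lemma}\label{lem:delay}
For any $a_1,\dots,a_m\in\NN$ there are random variables $\delta_1,\dots,\delta_m\in\NN$ such that the sequence $n_j:=|\{i: a_i+\delta_i=j\}|$ is always smooth, and
\[\EE\exp\Bigl(\sum_i\theta_i\delta_i\Bigr)\leq\exp\Bigl(6\sum_i\theta_i\Bigr)\qquad\text{for all }\theta_1,\dots,\theta_m\in[0,1/8].\]
\end{lemma}

\begin{proof}
Place item $i$ at position $a_i$, and process the positions $j=0,1,2,\dots$ in order. Let $m_j$ be the number of items at position $j$ when it is processed. If $m_j\leq1$, leave them there. Otherwise let $n_j$ be the largest power of two that is at most $m_j/2$. Leave a uniformly random set of $n_j$ items at $j$, and move the others to $j+1$. Each nonempty position keeps an item, so every item comes to rest. Let $\delta_i$ be the number of moves of item $i$.

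If $n_j\geq2$, then $m_{j+1}\geq m_j-n_j\geq n_j$, and so $n_{j+1}\geq n_j/2$. This proves smoothness.

At each position, at most three quarters of the items move. Whatever happened earlier, any $l$ specified items that are present therefore all move with probability at most $(3/4)^l$. Let $z\in\NN^m$. The event that $\delta_i\geq z_i$ for all $i$ says that, at each position $j$, all items with $a_i\leq j<a_i+z_i$ move. Multiplying the conditional probabilities gives
\begin{equation}\label{eq:tail}
\Pr[\delta_i\geq z_i\text{ for all }i]\leq(3/4)^{z_1+\dots+z_m}.
\end{equation}
Now write
\[e^{\theta_i\delta_i}=1+\sum_{z\geq1}(e^{\theta_i}-1)e^{\theta_i(z-1)}\,\mathbf 1[\delta_i\geq z].\]
Since $e^{\theta_i}\leq 8/7$, the coefficient of $\mathbf 1[\delta_i\geq z]$ is between $0$ and $\theta_i(8/7)^z$. Expand the product over $i$ and apply~\eqref{eq:tail} to each term. We obtain
\[\EE\prod_ie^{\theta_i\delta_i}\leq\prod_i\Bigl(1+\theta_i\sum_{z\geq1}(6/7)^z\Bigr)=\prod_i(1+6\theta_i),\]
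which implies the stated bound.
\end{proof}

The plan has at most $\Phi:=Dk(2t+1)$ fragments in all. Put
\[M:=\bigl\lceil 8\Gamma q\,(D+\ln(2\Phi))\bigr\rceil,\qquad J:=(\Gamma+1)M=O(q^5\log N).\]
These numbers do not depend on the plan. If a fragment $f$ has the \emph{label} $j\in\NN$, its \emph{allowance} is $\alpha(f):=j\,s(f)/M$.

\begin{lemma}\label{lem:label}
The fragments can be given labels in $\{0,\dots,J\}$ so that
\begin{itemize}
\item[(i)] the allowance of a fragment at a leaf is at least its cost, and the allowance of any other fragment is at least the sum of the allowances of its children;
\item[(ii)] for each node and type, the numbers of fragments with labels $0,\dots,J$ form a smooth sequence; and
\item[(iii)] each fragment at the root has allowance at most $(1+6/q)t$.
\end{itemize}
\end{lemma}

\begin{proof}
Process the nodes from the leaves up, one type at a time. For each fragment $f$ of the current node and type, let $a_f$ be the least label that satisfies (i). Apply Lemma~\ref{lem:delay} to these numbers, with fresh random choices, and give $f$ the label $a_f+\delta_f$. Then (i) holds and the sequences of counts are smooth. By induction,
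\begin{equation}\label{eq:error}
\alpha(f)\leq\cost(f)+\frac1M\sum_{g\preceq f}(1+\delta_g)s(g),
\end{equation}
where $g\preceq f$ means that $g$ is $f$ or a descendant of $f$.

Fix $f$. Put $\theta_g:=s(g)/(8\Gamma s(f))$ for $g\preceq f$, and $\theta_g:=0$ for all other fragments. These numbers are not random. Fragments on the same level share no action, so Lemma~\ref{lem:scale} gives $\theta_g\leq1/8$ and $\sum_g\theta_g\leq D/8$. The bound of Lemma~\ref{lem:delay} holds at each step conditionally on all earlier steps. Taking conditional expectations from the last step to the first, we get
\[\EE\exp\Bigl(\sum_g\theta_g(1+\delta_g)\Bigr)\leq\exp\Bigl(7\sum_g\theta_g\Bigr)\leq e^{D}.\]
By Markov's inequality, $\sum_g\theta_g(1+\delta_g)$ exceeds $D+\ln(2\Phi)$ with probability at most $1/(2\Phi)$.

Hence there is an outcome in which this happens for no $f$. In that outcome, \eqref{eq:error} yields
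\[\alpha(f)\leq\cost(f)+\frac{8\Gamma(D+\ln(2\Phi))}{M}\,s(f)\leq\cost(f)+\frac{s(f)}q\]
for every $f$. By Lemma~\ref{lem:scale} we have $\alpha(f)\leq(\Gamma+1)s(f)$, so all labels are at most $J$, and (ii) holds. A whole route has scale $t$ and cost at most $(1+5/q)t$, which gives (iii).
\end{proof}

\subsection{The Dynamic Program}

The following definitions do not refer to a particular plan. A \emph{kind} at a node $X$ is a possible type at $X$ together with a label in $\{0,\dots,J\}$. It has an allowance, defined as above. A \emph{profile} at $X$ is a multiset of kinds in which, for each type, the multiplicities of the labels form a smooth sequence with terms at most $\Phi$. By Lemma~\ref{lem:count}, the number of profiles at $X$ is at most
\begin{equation}\label{eq:profiles}
\bigl(4^{J+1}\Phi\bigr)^{2(\beta+1)^2}=N^{O(q^5)},
\end{equation}
and the proof of that lemma shows how to list them.

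Let $X$ have children $Y$ and $Z$. A \emph{pattern} consists of a list of $l$ \emph{parts}, where $1\leq l\leq c$, and a \emph{result}. Each part is a kind at $Y$ or a kind at $Z$. If the types of the parts are $(a_i,b_i,\mu_i)$, then $b_i$ and $a_{i+1}$ must be the same vertex for all $i<l$. The result is a kind at $X$ with a type of the form $(a_1,b_l,\mu)$, and its allowance must be at least the sum of the allowances of the parts. Profiles at $X$, $Y$ and $Z$ are \emph{compatible} if, for some multiset of patterns, the results form the profile at $X$ and the parts form the profiles at $Y$ and $Z$.

Compatibility is an integer program with one variable for each pattern and one equation for each of the $O(J)$ kinds at the three nodes. Since $J$ grows like $\log N$, we need to solve it in time singly exponential in the number of equations. We include the argument of Jansen and Rohwedder~\cite{rohwedder} for completeness.

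\begin{lemma}\label{lem:ilp}
Let $A$ be a matrix over $\NN$ with $\rho$ rows and with distinct nonzero columns, each of sum at most $c'$. Given $y\in\NN^\rho$, we can find a solution of $Ax=y$ over $\NN$, or decide that there is none, in time $(c'+2)^{O(\rho)}$ times a polynomial in $\|y\|_1$.
\end{lemma}

\begin{proof}
Assume that $y\neq0$. A solution is a multiset of at most $\|y\|_1$ columns. Append to each column an entry $1$, which counts the columns. By (T4), any multiset of these vectors with sum $z$ can be split into two parts whose sums are within $c'+1$ of $z/2$ in each coordinate. Split a solution recursively down to depth $\ell:=\lceil\log_2\|y\|_1\rceil$. The sum of the columns in a part of depth $i$ lies in
\[B_i:=\{z\in\NN^\rho:\|z-y/2^i\|_\infty\leq2c'+2\},\]
and a part of depth $\ell$ has at most $2c'+3$ columns.

Let $S_\ell$ be the set of points of $B_\ell$ that are sums of at most $2c'+3$ columns. All such sums have entries at most $c'(2c'+3)$, so they can be listed within the time bound by adding one column at a time. For $i<\ell$ put $S_i:=B_i\cap(S_{i+1}+S_{i+1})$. The system is solvable if and only if $y\in S_0$, and a solution is found by tracing back. Since $|B_i|\leq(4c'+5)^\rho$, the time bound follows.
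\end{proof}

Taking $c'=c+1=O(q^2)$, we can test compatibility, and find the patterns, in time $N^{O(q^5\log q)}$.

\begin{theorem}\label{thm:unit}
In the unit-length setting of this section, we can in time $N^{O(q^5\log q)}$ either find a covering strategy of time at most $(1+12/q)t$, or conclude that none of time at most $t$ exists.
\end{theorem}

\begin{proof}
A \emph{certificate} consists of a profile at each node and of some numbers chosen at the leaves, subject to the following conditions.
\begin{itemize}
\item[(C1)] At the leaf of an edge $uv$, each member of the profile has allowance at least $1$ and has $(a,b)$ equal to $(u,v)$ or $(v,u)$. For each $U\supseteq\{u,v\}$, a multiplicity in $\{0,1,2\}$ is chosen for $uv$ in $F_U$.
\item[(C2)] At the leaf of a vertex $v$, the number of members of the profile with $a=\first$ is the number of robots that start at $v$. For each $U\ni v$, a value $p_U(v)\in\NN$ is chosen. The sum of these values is at most the sum of the integer parts of the allowances of all members.
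\item[(C3)] The profiles at each internal node and its children are compatible.
\item[(C4)] All members of the profile at the root have allowance at most $(1+6/q)t$.
\item[(C5)] The chosen $F_U$ and $p_U$ satisfy (P1) and (P4). Each target $v$ is \emph{served}, meaning that the profile at the leaf $v$ is nonempty or that $v$ lies on an edge of some $F_U$.
\end{itemize}

\emph{Existence.} Suppose that a covering strategy of time at most $t$ exists. Take the plan of Lemma~\ref{lem:struct} and the labels of Lemma~\ref{lem:label}. The kinds of the fragments at each node form a profile, and each fragment at an internal node forms a pattern with its children. Payments are integers, so each is at most the integer part of its allowance. These profiles, with the $F_U$ and $p_U$ of the plan, are therefore a certificate.

\emph{From a certificate to a strategy.} Create one action for each member of each leaf profile. At an edge, it is a traversal from $a$ to $b$. At a vertex, it is a visit that pays the integer part of the allowance. Going up the tree, concatenate these sequences of actions as the patterns prescribe, matching members of the same kind arbitrarily.

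By induction, each member of a profile is represented by a sequence in which every action begins where the previous one ends, and whose cost is at most the allowance. The sequence begins at $a$ if $a$ is a vertex, and it ends at $b$ if $b$ is a vertex. If $a=\first$, its first action comes from a leaf member with $a=\first$, and such actions occur in no other position. Every action created below a node is used exactly once at that node.

At the root all members have $a=\first$. By (C2), we thus have one sequence for each robot, beginning at its starting vertex. Turn each sequence into a route by merging consecutive visits and inserting visits with payment $0$ where they are missing. Condition (C2) gives (P3), and (C5) gives the other properties of a plan. By (C4) and Lemma~\ref{lem:conv}, we obtain a covering strategy of time at most
\[(1+2/q)(1+8/q)t\leq(1+12/q)t.\]

\emph{Finding a certificate.} A \emph{partial certificate} at $X$ consists of choices at $X$ and its descendants that satisfy (C1)--(C3). It defines multigraphs $F_U^X$ and functions $p_U^X$, in which all numbers not yet chosen are $0$. The \emph{balance} of a component $K$ of $F_U^X$ is $\sum_{v\in V(K)}p_U^X(v)-|E(K)|$. Call a vertex \emph{interior} if all elements at it belong to $X$. The partial certificate is \emph{valid} if the interior vertices have even degree in each $F_U^X$, the interior targets are served, and each component made of interior vertices has nonnegative balance. Choices outside $X$ cannot affect these conditions. Hence restrictions of valid partial certificates are valid, and a certificate is precisely a valid partial certificate at the root that satisfies (C4).

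The \emph{record} of a partial certificate consists of
\begin{itemize}
\item the profile at $X$;
\item the set of targets in $\partial X$ that are already served; and
\item for each $U$ that meets $\partial X$, the parities of the degrees in $F_U^X$ of the vertices of $U\cap\partial X$, the partition of these vertices by the components of $F_U^X$, and the balances of those components.
\end{itemize}
At most $\sigma\beta$ sets $U$ meet $\partial X$, and the balances are integers of absolute value $N^{O(1)}$. By~\eqref{eq:profiles}, there are $N^{O(q^5)}$ records.

We compute the records of all valid partial certificates from the leaves up. At a leaf we try all choices. Let $X$ have children $Y$ and $Z$. A vertex with elements in both children lies in $\partial Y\cap\partial Z$, so the two partial certificates interact only at such vertices. There the degrees add, the components merge, and the balances of merged components add. The vertices of $\partial X$ lie in $\partial Y\cup\partial Z$, and so do the vertices that are interior for $X$ but for neither child. Therefore the records of two valid partial certificates at $Y$ and $Z$, together with a compatible profile at $X$, determine whether the combination is valid and what its record is. We try all such triples, using Lemma~\ref{lem:ilp}. At the root we check (C4) and trace back a certificate, if there is one.
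\end{proof}

\subsection{Arbitrary Edge Lengths}\label{sec:lengths}

\begin{theorem}\label{thm:main}
For each fixed $w$, the MTCP on graphs of treewidth at most $w$ has a deterministic PTAS. The edge lengths, the targets, the number of robots and their starting vertices are part of the input. For $0<\varepsilon\leq1$ and an input of size $I$, the running time is $I^{O(\varepsilon^{-6})}$, where the constant depends only on $w$.
\end{theorem}

\begin{proof}
We may assume that $w\geq2$ and $\OPT>0$. Put $n:=|V|$, $q:=\lceil13/\varepsilon\rceil$ and $r:=n^2$, so that $t=hn^2$. Given a positive integer $L$, replace each edge $e$ by a path of
\[\min\bigl\{\lceil l(e)(t-n^2)/L\rceil,\;3t\bigr\}\]
unit edges. The new vertices are not targets, and the treewidth remains at most $w$. Apply Theorem~\ref{thm:unit} to the new graph.

Suppose that $\OPT\leq L$. In some optimal strategy, each walk consists of at most $n$ shortest paths and so has at most $n^2$ edges. Its length in the new graph is at most $(t-n^2)+n^2=t$. The algorithm therefore returns a strategy.

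Conversely, a returned strategy has time at most $(1+12/q)t<3t$, so it crosses no path of $3t$ edges completely. Discard all incomplete crossings of the new paths. This gives a covering strategy in $G$ of time at most
\[\Bigl(1+\frac{12}q\Bigr)\frac{t}{t-n^2}\,L=\Bigl(1+\frac{12}q\Bigr)\frac{h}{h-1}\,L\leq(1+\varepsilon)L.\]
A binary search between $1$ and $2\sum_el(e)$ finds an $L$ for which a strategy is returned, and such that $L=1$ or none is returned for $L-1$. Then $L\leq\OPT$. Finally, $N=(qI)^{O(1)}$, so the total time is $I^{O(q^5\log^2q)}$.
\end{proof}

\subsection{Robots Returning to Their Starting Vertices}

A robot can be sent back to its own starting vertex without recording which vertex that is. It suffices to assemble closed routes that contain exactly one starting visit each.

\begin{theorem}\label{thm:return}
Theorem~\ref{thm:main} also holds for the MTCP with Return.
\end{theorem}

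\begin{proof}
Lemmas~\ref{lem:struct} and~\ref{lem:conv} preserve the ends of the walks, so we may work with closed routes. Merge the first and last visits of each route into one marked visit, its \emph{home visit}, and read its actions cyclically. A fragment at $X$ is now a maximal cyclic run of actions in $X$. A fragment that is a whole route has the special type \emph{closed}. Any other fragment has a type $(a,b,\mu)$ with $a,b\in\partial X$. Here $\mu$ is \emph{home} if the fragment contains the home visit, and otherwise it is heavy or light as before. Home and closed types have scale $t$. There are still $O(1)$ types, and a fragment still has at most $c$ children. The proofs of Lemmas~\ref{lem:scale} and~\ref{lem:label} apply, with home and closed fragments treated as heavy.

Patterns obey the same inequality on allowances and take one of three forms.
\begin{itemize}
\item The parts and the result fit together as before, at most one part is home, and the result is home exactly when a part is.
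\item The parts fit together as before, $b_l=a_1$, exactly one part is home, and the result is closed.
\item There is a single part, and both it and the result are closed.
\end{itemize}
In (C1) we forbid home and closed types. In (C2) we require the number of members that are home or closed to equal the number of robots starting at $v$.

A labeled plan yields a certificate as before. Conversely, in the sequences assembled from a certificate, each home or closed member contains exactly one home visit, and the other members contain none. All members at the root are closed. Reading each of them from its home visit gives one closed route for each robot. The rest of the proofs of Theorems~\ref{thm:unit} and~\ref{thm:main} is unchanged.
\end{proof}

In particular, there is a PTAS for covering a tree by $k$ subtrees with arbitrary prescribed roots so as to minimize the largest weight of a subtree.

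\section{The MTCP on Trees with the Time as Parameter}\label{sec:trees}

We now show that the exponent in Theorem~\ref{thm:main} has to depend on $\varepsilon$, unless $\mathrm{FPT}=\mathrm{W}[1]$. This holds already for the decision problem considered in~\cite{aldana}.

\begin{problem}[TCS]
The input is a tree with unit edges, all of whose vertices are targets, the starting vertices of $k$ robots, and an integer $t$. Is there a covering strategy of time at most $t$?
\end{problem}

We reduce from the following problem.

\begin{problem}[UNARY BIN PACKING]
The input consists of positive integers $a_1,\dots,a_n$, $b$ and $C$, written in unary. Can the items $a_i$ be distributed among $b$ bins so that each bin has sum at most $C$?
\end{problem}

This problem is W[1]-hard with parameter $b$~\cite{kratsch}. We may assume that $b\geq2$ and, after adding items of size one, that $\sum_ia_i=bC$. The reduction passes through an auxiliary problem whose numbers are bounded in terms of $b$.

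\begin{problem}[STOCK]
A stock of positive integers, called tokens, is initially empty. On day $i=1,\dots,m$, a given multiset $I_i$ of tokens is added to it, and then tokens of total size exactly $o_i>0$ must be removed. Can this be done on all $m$ days?
\end{problem}

\begin{lemma}\label{lem:stock}
From an instance of UNARY BIN PACKING as above, we can compute in polynomial time an equivalent instance of STOCK and numbers $\nu_1,\dots,\nu_m$ with the following properties, where $Q$ is the set of token sizes.
\begin{itemize}
\item[(a)] All sizes and all $o_i$ are bounded by a computable function of $b$.
\item[(b)] The total size of all tokens is $\sum_io_i$.
\item[(c)] No member of $Q$ is a sum of two or more members of $Q$, and each multiset over $Q$ with sum $o_i$ has exactly $\nu_i$ members.
\item[(d)] The number $z_i:=\sum_{j\leq i}(|I_j|-\nu_j)$ is positive for $1\leq i<m$, and $z_m=0$.
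\end{itemize}
\end{lemma}

\begin{proof}
There are five colors $\mathsf A,\mathsf B,\mathsf C,\mathsf D,\mathsf E$, numbered $1,\dots,5$. For $1\leq j\leq b$, the tokens $\mathsf A_j,\mathsf B_j,\mathsf C_j,\mathsf D_j,\mathsf E_j$ have \emph{charges}
\[2^j,\quad 2^{j+1},\quad 2^j,\quad -2^j,\quad -2^j,\]
respectively. Let $K:=b\,2^{b+4}$. A token of color $x$ and charge $\chi$ has size $K^6+K^x+\chi$. An \emph{order} asks for $n_x$ tokens of each color $x$, with total charge $\chi$. In all our orders, $\nu:=\sum_xn_x$ is between $1$ and $2b$, and $|\chi|\leq2^{b+2}$. We encode the order by the number
\[o:=\nu K^6+\sum_xn_xK^x+\chi.\]

All sizes lie strictly between $K^6$ and $K^6+2K^5$, and $\nu K^6<o<(\nu+1)K^6$. Thus no size is a sum of several sizes, and a multiset with sum $o$ has exactly $\nu$ members. Its total charge has absolute value at most $b\,2^{b+2}=K/4$, so reduction modulo $K$ shows that this charge is $\chi$. The remaining digits in base $K$ show that it has $n_x$ tokens of color $x$. Hence a multiset has sum $o$ if and only if it meets the order. This gives (a) and (c).

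Put $\Sigma:=2^1+\dots+2^b$. For each item $a$, in turn, we create a block of $2a+2$ days.
\begin{itemize}
\item On the first day, add one copy of each $\mathsf A_j$ and each $\mathsf E_j$. Order $b-1$ tokens of color $\mathsf A$ and $b-1$ of color $\mathsf E$, with charge $0$.
\item Then repeat the following two days $a$ times.
\begin{itemize}
\item Add one copy of each $\mathsf B_j$. Order one token of color $\mathsf A$, one of color $\mathsf C$ and $b-1$ of color $\mathsf B$, with charge $2\Sigma$.
\item Add one copy of each $\mathsf A_j$. Order one token of color $\mathsf B$, one of color $\mathsf D$ and $b-1$ of color $\mathsf A$, with charge $\Sigma$.
\end{itemize}
\item On the last day, add nothing. Order one token of color $\mathsf A$ and one of color $\mathsf E$, with charge $0$.
\end{itemize}
On the first day of the first block, we also add $C$ copies of each $\mathsf C_j$ and each $\mathsf D_j$.

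Suppose that a block begins with only the colors $\mathsf C$ and $\mathsf D$ in stock. Its first order leaves a pair $\mathsf A_j,\mathsf E_j$, for any $j$ we choose. If the next order uses $\mathsf C_l$ and leaves $\mathsf B_{l'}$, then $2^j+2^l=2^{l'+1}$, so $l=l'=j$. If the order after that uses $\mathsf D_l$ and leaves $\mathsf A_{l'}$, then $2^{j+1}=2^l+2^{l'}$, so again $l=l'=j$. The same argument applies to each later pair of days, and the last day removes $\mathsf A_j$ and $\mathsf E_j$. The effect of the block is therefore to consume $a$ copies of $\mathsf C_j$ and of $\mathsf D_j$, for a single $j$ of our choice. This corresponds to putting the item in bin $j$, and it proves the equivalence.

Since $\sum_ia_i=bC$, as many tokens of each color are ordered as are added. The total charges agree as well. This gives (b) and $z_m=0$. At no time have more tokens of a color been ordered than added. There is a surplus of color $\mathsf E$ after each day of a block except its last, and a surplus of color $\mathsf C$ after each block except the last. This proves (d).
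\end{proof}

\begin{theorem}\label{thm:w1}
The TCS Problem is W[1]-hard with parameter $t$. Consequently, unless $\mathrm{FPT}=\mathrm{W}[1]$, the MTCP has no efficient PTAS, even on trees with unit edges.
\end{theorem}

\begin{proof}
Take the instance of Lemma~\ref{lem:stock}. Let $S$ be the largest of the sizes and the numbers $o_i$, and let $\Lambda$ be one more than the number of tokens. Put $\Delta:=2S+1$ and $t:=10\Delta$. Start with a path through vertices $u_1,v_1,u_2,\dots,v_{m-1},u_m$, with consecutive ones at distance $\Delta$. We attach paths to it, called \emph{legs}.
\begin{itemize}
\item At $u_i$, attach a \emph{short leg} of length $s$ for each token of size $s$ in $I_i$. If $i>1$, attach $\Lambda$ more short legs of each length $s\in Q$.
\item At $u_i$, attach one \emph{long leg} of length $t-2o_i$. Its \emph{capacity} is $o_i$.
\item At $v_i$, attach $\Lambda$ long legs of length $t-\Delta-2s$ for each $s\in Q$. Their capacity is $s$.
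\end{itemize}
Place $1+z_1$ robots at $u_1$, and $1+z_i+\Lambda|Q|-z_{i-1}$ robots at $u_i$ for $i>1$. By (d), there are as many robots as long legs. By (b), the total capacity equals the total length of the short legs. By (a), $t$ is bounded by a function of $b$, and the tree can be built in time polynomial in the input times a function of $b$.

Suppose first that the STOCK instance has a solution. Let $y_i(s)$ be the number of tokens of size $s$ removed on day $i$, let $x_i(s)$ be the number left afterwards, and let $I_i(s)$ be the number added. Then $x_0=0$ and
\begin{equation}\label{eq:stock}
x_i(s)=x_{i-1}(s)+I_i(s)-y_i(s).
\end{equation}
By (c), $\sum_sx_i(s)=z_i$, and in particular $x_m=0$. Of the long legs of capacity $s$ at $v_i$, give $x_i(s)$ to robots from $u_i$ and the others to robots from $u_{i+1}$. Give the long leg at $u_i$ to the one remaining robot there. By~\eqref{eq:stock}, the short legs at $u_i$ can be divided so that this last robot gets $y_i(s)$ legs of each length $s$, and each other robot from $u_i$ gets one leg whose length is its capacity. Each robot goes up and down its short legs and then walks to the tip of its long leg. This takes time exactly $t$. The main path is covered too, because $0<z_i<\Lambda|Q|$ implies that robots reach $v_i$ from both sides.

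Conversely, consider a covering strategy of time at most $t$. Each long leg is longer than $8\Delta$, so a robot that reaches its tip cannot return to the main path. Hence the tips of the long legs are matched one to one with the robots. Consider a robot from $u_i$ whose long leg has capacity $\kappa$. It leaves the main path for the last time by time $\Delta+2\kappa<2\Delta$ if the leg is at some $v_j$, and by time $2\kappa<\Delta$ otherwise. So it reaches no $u_j$ with $j\neq i$, and its long leg is at $v_{i-1}$, $u_i$ or $v_i$. The short legs whose tips it visits are therefore at $u_i$, and their total length is at most $\kappa$.

The total capacity equals the total length of the short legs. Hence all these inequalities are equalities, and each short tip is visited by exactly one robot. By (c), a robot whose long leg is at some $v_j$ takes a single short leg, whose length is its capacity. Let $x_i(s)$ be the number of long legs of capacity $s$ at $v_i$ that are taken by robots from $u_i$, and let $x_0=x_m=0$. Let $y_i(s)$ be the number of short legs of length $s$ taken by the robot whose long leg is at $u_i$. Counting the short legs of length $s$ at $u_i$ gives~\eqref{eq:stock}. Since $x_i(s)\geq0$ and $\sum_ss\,y_i(s)=o_i$, the removals $y_i$ solve the STOCK instance.

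Finally, an efficient PTAS run with $\varepsilon=1/(t+1)$ would decide TCS in fixed-parameter time, because all times are integers.
\end{proof}

\section{The MTCP on Planar Graphs}\label{sec:planar}

It remains to show that the bound on the treewidth is needed. We use the following problem, which is NP-complete~\cite{dahlhaus}.

\begin{problem}[RESTRICTED PLANAR SAT]
The input is a formula in conjunctive normal form whose incidence graph of variables and clauses is planar. Each variable occurs in exactly three clauses, twice positively and once negatively. Is the formula satisfiable?
\end{problem}

\begin{theorem}\label{thm:planar}
On planar graphs with edge lengths at most $7$ and $R=V$, it is NP-hard to distinguish instances of the MTCP with $\OPT\leq5$ from instances with $\OPT\geq7$.
\end{theorem}

\begin{proof}
Take the incidence graph. Give length $3$ to the edges of positive occurrences and length $5$ to those of negative occurrences. At each variable $x$, place two robots and attach two new leaves by edges of length $1$. If necessary, make the graph connected by edges of length $7$ that preserve planarity.

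Suppose that the formula has a satisfying assignment. If $x$ is true, each of its robots visits one of its leaves and then one of its positive clauses. If $x$ is false, one robot visits both leaves and the other goes to the negative clause. This covers the graph in time $5$.

Conversely, consider a covering strategy of time at most $6$. A robot from $x$ can reach neither a leaf of another variable nor a clause that does not contain $x$. Declare $x$ false exactly when one of its robots visits its negative clause. Such a robot has no time to visit a leaf or a second clause. The other robot from $x$ must then visit both leaves, and visiting a clause as well would take it at least $7$ units of time. So a robot from $x$ visits a positive clause only if $x$ is true, and the negative clause only if $x$ is false. All clauses are visited, so all are satisfied.
\end{proof}

\begin{corollary}
Assume that $\mathrm P\neq\mathrm{NP}$, and let $\mathcal G$ be a minor-closed class of graphs. The MTCP with arbitrary edge lengths has a PTAS on $\mathcal G$ if and only if $\mathcal G$ has bounded treewidth.
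\end{corollary}

\begin{proof}
One direction is Theorem~\ref{thm:main}. For the other, a minor-closed class of unbounded treewidth contains all planar graphs~\cite{robertson}, so Theorem~\ref{thm:planar} applies.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

We have shown that the time needed by identical robots to cover a graph of bounded treewidth can be approximated arbitrarily well, for any number of robots at any starting vertices, with or without return. For the problem without return, and under the usual complexity assumptions, no further minor-closed class admits such a scheme, and the degree of the running time must grow with the accuracy even on trees.

The scheme determines what is possible in polynomial time, but its exponent is far too large for practical use, and we have not tried to optimize it. The reductions of Sections~\ref{sec:trees} and~\ref{sec:planar} both use many starting vertices. They leave open whether robots with a common start admit an efficient PTAS on graphs of bounded treewidth, or a PTAS on planar graphs. Our analysis also uses a single time scale $t$ for all robots, and it would be interesting to allow arbitrary speeds. Finally, Lemmas~\ref{lem:count} and~\ref{lem:delay} make no reference to graphs, and they may be useful in other min-max problems whose dynamic programs store histograms.

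\end{document}
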